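# A short proof of strong convergence for an adaptive algorithm for the SCFPP of demicontractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Kitkuan, Kumam, Berinde and Padcharoen for the split common fixed point problem. One inequality, independent of the iteration, reduces the theorem to a linear recursion. No bound on the iterates, subsequence of iterates or case distinction is needed. The printed theorem omits demiclosedness and conditions on the viscosity parameters, although its proof relies on them. We restore these hypotheses and show by examples that the statement is false without them. For Lipschitz operators satisfying demiclosedness and step sizes tending to zero, we also determine exactly which parameter sequences in $(0,1)$ guarantee convergence.

**Key Words:** demicontractive operator, split common fixed point problem, viscosity approximation, self-adaptive step size.

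**Mathematics Subject Classification:** Primary 47H09; Secondary 47J25.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. For mappings $S:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(S)$ and $F(T)$, the *split common fixed point problem* **(SCFPP)** asks for a point of
$$\Omega:=\{x\in F(S): Ax\in F(T)\}.$$
We assume throughout that $\Omega\neq\emptyset$.

Byrne [5] treated the case of two metric projections. Censor and Segal [6] studied the iteration
$$x_{n+1}=S\big(x_n-\tau A^*(I-T)Ax_n\big)$$
for directed operators, and Moudafi [11] used a relaxed form for demicontractive operators. The admissible values of $\tau$ depend on $\|A\|$. Wang [14] worked instead with the operator
$$W:=I-S+A^*(I-T)A.$$
Step sizes that do not require $\|A\|$ were studied by Wang and Xu [15] and by Yao, Liou and Postolache [17], among others.

Kitkuan, Kumam, Berinde and Padcharoen [8] combined an adaptive step $\rho_n$ with the viscosity method of Marino and Xu [10]:
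$$y_n=x_n-\rho_nWx_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n. \tag{1.1}$$
Here $f$ is a $k$-contraction and $D$ is strongly positive with coefficient $r$. Their Theorem 3.4 concerns Lipschitz demicontractive $S$ and $T$. It asserts strong convergence to the point $u^*=P_\Omega(I-D+\gamma f)u^*$ when
$$\sum\rho_n=\infty,\qquad \sum\rho_n^2<\infty,\qquad 0<r<1/\alpha_n,\qquad 0<\gamma<r/k. \tag{1.2}$$

The proof in [8] relies on hypotheses missing from that statement. Its Step 4 uses $\alpha_n\to0$, $\sum\alpha_n=\infty$ and the demiclosedness of $I-S$ and $I-T$ at $0$. Once a factor dropped in [8, (3.2)] is restored, it also needs $\alpha_n/\rho_n\to0$ (Remark 3.6). **Read literally, the statement is false** (Examples 4.1 and 4.2). We prove it with these hypotheses restored, and without Lipschitz continuity.

The usual proofs of such theorems first bound the iterates, and then deal with the possible non-monotonicity of $\|x_n-u^*\|$ by selecting a subsequence.

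- One approach uses Maingé's lemma [9] and two cases, or a sequence lemma containing that argument, such as the one of Saejung and Yotkaew [12]. The recent finite-dimensional treatment [3] uses a lemma of a similar kind.
- The approach of [8] (compare [15]) keeps the residual in the error term of Xu's lemma [16]. It proves that the upper limit of this term is finite and follows a subsequence attaining it.
- Shorter deductions, as in [1, 4], quote an earlier convergence theorem for quasi-nonexpansive mappings. A general theorem of this type is in [2].

As in [8], we keep the residual term. The simplification is Lemma 3.3, which bounds the one troublesome inner product, on the whole space, by terms that the iteration already subtracts. This lemma replaces the boundedness step, the selection of a subsequence of iterates and the proof of asymptotic regularity along it. The estimate $\|I-\alpha_nD\|\le1-\alpha_nr$ of [10] is not needed either.

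Lemma 3.3 is proved by the compactness argument familiar from Ehrling's lemma. Related approximate forms of the projection inequality, on bounded sets, are used in proof mining [7]. Inequalities (3.2) and (3.5) are standard, and the last lines of our proof are the elementary argument behind Xu's lemma. The preprint [18] studies vanishing parameters for a different split viscosity scheme. We have not compared our argument with its proofs, and we claim no priority for the parameter conditions.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $U:H\to H$ is *$\beta$-demicontractive*, where $\beta<1$, if
$$\|Ux-p\|^2\le\|x-p\|^2+\beta\|x-Ux\|^2\qquad(x\in H,\ p\in F(U)).$$
Expanding the left side gives the equivalent form
$$2\langle x-Ux,x-p\rangle\ge(1-\beta)\|x-Ux\|^2. \tag{2.1}$$

**Definition 2.1.** $I-U$ is *demiclosed at $0$* if $z_m\rightharpoonup z$ and $z_m-Uz_m\to0$ imply $z\in F(U)$.

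The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $u\in C$ equals $P_Cx$ exactly when $\langle x-u,z-u\rangle\le0$ for all $z\in C$. The following classical fact serves only to define the limit point.

**Lemma 2.2.** Let $G:H\to H$ be $\ell$-Lipschitz, and suppose that $\langle Gx-Gy,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y$, where $\delta>0$. Then $u=P_C(u-Gu)$ has a unique solution.

*Proof.* By the characterization of $P_C$, the fixed points of $P_C(I-tG)$ are the same for all $t>0$. For small $t$ this mapping is a contraction, because $1-2t\delta+t^2\ell^2<1$. □

## 3 The Main Results

Our standing assumptions are as follows.

(A1) $H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear.

(A2) $D:H_1\to H_1$ is bounded and linear, and $\langle Dx,x\rangle\ge r\|x\|^2$ for all $x$, where $r>0$.

(A3) $f:H_1\to H_1$ is a $k$-contraction, $\gamma>0$, and $\delta:=r-\gamma k>0$.

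(A4) $S$ is $\beta$-demicontractive, $T$ is $\mu$-demicontractive, and $\Omega\ne\emptyset$.

(A5) $I-S$ and $I-T$ are demiclosed at $0$.

Put
$$\kappa:=\min\{1-\beta,1-\mu\},\qquad R(x):=\|x-Sx\|^2+\|Ax-TAx\|^2.$$
Thus $\Omega$ is the zero set of $R$.

**Algorithm 3.1.** Given $x_0\in H_1$ and positive numbers $\alpha_n,\sigma_n$, iterate (1.1) with
$$\rho_n=\sigma_n\frac{R(x_n)}{\|Wx_n\|^2}\quad\text{if }Wx_n\ne0,\qquad \rho_n=\sigma_n\quad\text{otherwise}. \tag{3.1}$$

In [8] the algorithm stops when $Wx_n=0$, in which case $x_n\in\Omega$ by the next lemma. We let it continue, so every infinite run of the algorithm in [8] is a run of Algorithm 3.1.

**Lemma 3.2.** A point $p$ lies in $\Omega$ if and only if
$$2\langle Wx,x-p\rangle\ge\kappa R(x)\qquad\text{for all }x\in H_1. \tag{3.2}$$
Consequently $\Omega$ is closed and convex, and $Wx=0$ if and only if $R(x)=0$.

*Proof.* For $p\in\Omega$, apply (2.1) to both terms of
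$$\langle Wx,x-p\rangle=\langle x-Sx,x-p\rangle+\langle Ax-TAx,Ax-Ap\rangle.$$
Conversely, $x=p$ in (3.2) gives $R(p)=0$. For each $x$, the inequality in (3.2) defines a closed convex set of points $p$. Finally, $Wx=0$ forces $R(x)=0$ by (3.2), and the reverse implication is clear. □

Lemma 2.2, applied to $G=D-\gamma f$, gives a unique $u^*=P_\Omega(I-D+\gamma f)u^*$. With $v:=\gamma f(u^*)-Du^*$, this means
$$\langle v,z-u^*\rangle\le0\qquad(z\in\Omega). \tag{3.3}$$
The key lemma extends (3.3) to the whole space at the cost of a penalty.

**Lemma 3.3.** For every $\varepsilon>0$ there is $M>0$ such that, for all $x,y\in H_1$,
$$2\langle v,y-u^*\rangle\le\varepsilon\big(1+\|y-u^*\|^2\big)+M\big(R(x)+\|x-y\|^2\big). \tag{3.4}$$

*Proof.* Otherwise, for each integer $m\ge1$ there are $p_m,q_m$ with
$$2\langle v,q_m-u^*\rangle>\varepsilon+\varepsilon\|q_m-u^*\|^2+m\big(R(p_m)+\|p_m-q_m\|^2\big).$$
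The second term on the right gives $\|q_m-u^*\|\le2\|v\|/\varepsilon$. The left side is therefore bounded, so the third term gives $R(p_m)\to0$ and $p_m-q_m\to0$. Along a subsequence, $p_m$ and $q_m$ have a common weak limit $z$, and $Ap_m\rightharpoonup Az$. By (A5), $z\in\Omega$. The first term now gives $2\langle v,z-u^*\rangle\ge\varepsilon$, contrary to (3.3). □

**Theorem 3.4.** Assume (A1)–(A5) and

(i) $\alpha_n\to0$ and $\limsup\sigma_n<\kappa$;

(ii) $\sum\alpha_n=\infty$ and $\alpha_n/\rho_n\to0$.

Then the sequence of Algorithm 3.1 converges strongly to $u^*=P_\Omega(I-D+\gamma f)u^*$.

*Proof.* Write $a_n=\|x_n-u^*\|^2$, $b_n=\|y_n-u^*\|^2$ and $R_n=R(x_n)$. Fix $\varepsilon\in(0,\delta/3)$ and take $M$ from Lemma 3.3. Choose $c>0$ with $\sigma_n\le\kappa-2c$ for large $n$. All estimates below are for large $n$; in particular, $2r\alpha_n\le1$.

**Step 1. Estimate one iteration, using only (i).** By (3.1), $\|x_n-y_n\|^2=\sigma_n\rho_nR_n$. Hence (3.2) gives
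$$b_n=a_n-2\rho_n\langle Wx_n,x_n-u^*\rangle+\sigma_n\rho_nR_n\le a_n-2c\rho_nR_n. \tag{3.5}$$
Next, $x_{n+1}=y_n+\alpha_ng_n$, where
$$g_n=v+\gamma\big(f(x_n)-f(u^*)\big)-D(y_n-u^*).$$
Since $b_n\le a_n$, we have $\|g_n\|^2\le C(1+a_n)$ with $C=\|v\|^2+(\gamma k+\|D\|)^2$. Expand the square, and then apply (3.4) and (3.5):
$$\begin{aligned}
a_{n+1}&\le(1-2r\alpha_n)b_n+2\gamma k\alpha_na_n+2\alpha_n\langle v,y_n-u^*\rangle+C\alpha_n^2(1+a_n)\\
&\le(1-2\delta\alpha_n)a_n+(\varepsilon+C\alpha_n)\alpha_n(1+a_n)\\
&\qquad+\big[M\alpha_n(1+\kappa\rho_n)-2c(1-2r\alpha_n)\rho_n\big]R_n.
\end{aligned}$$
Eventually $C\alpha_n\le\varepsilon$ and $(M\kappa+4cr)\alpha_n\le c$, so
$$a_{n+1}\le(1-2\delta\alpha_n)a_n+2\varepsilon\alpha_n(1+a_n)+(M\alpha_n-c\rho_n)R_n. \tag{3.6}$$

**Step 2. Iterate.** By (ii), the last term of (3.6) is nonpositive from some index $N$ on. Since $2\varepsilon<\delta$,
$$a_{n+1}-\frac{2\varepsilon}{\delta}\le(1-\delta\alpha_n)\Big(a_n-\frac{2\varepsilon}{\delta}\Big)\qquad(n\ge N).$$
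The factors $1-\delta\alpha_n$ lie in $(0,1)$, and their product tends to $0$ because $\sum\alpha_n=\infty$. Thus $\limsup a_n\le2\varepsilon/\delta$. Letting $\varepsilon\to0$ gives $x_n\to u^*$. □

**Corollary 3.5.** Assume (A1)–(A5) and $\sum\alpha_n=\infty$. Then $x_n\to u^*$ in each of the following cases:

(a) (1.2) holds and $\alpha_n/\rho_n\to0$;

(b) $\alpha_n\to0$ and $0<\liminf\sigma_n\le\limsup\sigma_n<\kappa$.

*Proof.* The Cauchy–Schwarz inequality gives $\|Wx\|^2\le(1+\|A\|^2)R(x)$, so
$$\sigma_n\le(1+\|A\|^2)\rho_n. \tag{3.7}$$
In case (a), $\rho_n\to0$, and hence $\sigma_n\to0$ and $\alpha_n\to0$. In case (b), $\liminf\rho_n>0$, and hence $\alpha_n/\rho_n\to0$. □

**Remark 3.6.** Case (a) is [8, Theorem 3.4] with its missing hypotheses restored. Case (b) covers the constant $\sigma_n$ used in the experiments of [8], which (1.2) excludes by (3.7). A constant mapping $f\equiv w$ gives the corresponding form of [8, Corollary 3.6], with $u^*=P_\Omega(u^*-Du^*+\gamma w)$.

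The ratio condition loses nothing that the argument of [8] provides. The term subtracted in the last line of [8, (3.2)] should carry the factor $\sigma_n(\kappa-\sigma_n)$. With that factor, the deduction of [8, (3.18)] calls for $\alpha_n/\sigma_n\to0$, which implies $\alpha_n/\rho_n\to0$ by (3.7).

## 4 Examples

This section justifies the restored hypotheses. It plays no part in the proof above.

In both examples $H_1=H_2$, $A=T=D=I$, $r=1$, $\gamma=k=\frac12$, $\beta=\mu=0$ and $f\equiv2w$. The restriction $\gamma<\kappa$ imposed in [8] therefore holds. We have $\rho_n=\sigma_n$, $u^*=P_{F(S)}w$ and
$$x_{n+1}=\alpha_nw+(1-\alpha_n)\big(x_n-\rho_n(x_n-Sx_n)\big). \tag{4.1}$$

**Example 4.1 (neither part of (ii) can be omitted).** In $\mathbb R^2$, take $S(s,t)=(0,t)$, $w=(1,0)$, $x_0=(1,1)$ and $\alpha_n,\rho_n\in(0,1)$. Then (A1)–(A5) hold, $S$ is Lipschitz and $u^*=0$. The iterates are $x_n=\big(\xi_n,\prod_{j<n}(1-\alpha_j)\big)$, where
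$$\xi_0=1,\qquad\xi_{n+1}=\alpha_n+(1-\alpha_n)(1-\rho_n)\xi_n. \tag{4.2}$$
Since $\xi_n>0$, the stopping rule is never met. Moreover, $x_n\to u^*$ if and only if
$$\sum\alpha_n=\infty\quad\text{and}\quad\xi_n\to0. \tag{4.3}$$
In particular, convergence fails for summable $\alpha_n$. It also fails for $\alpha_n=\rho_n=1/(n+2)$, although (1.2), (i) and $\sum\alpha_n=\infty$ all hold. Indeed, $\xi_n\ge\frac12$ by induction, because $\alpha+\frac12(1-\alpha)^2\ge\frac12$.

**Example 4.2 (Lipschitz continuity cannot replace (A5)).** Regard $H_1=\mathbb R\times L^2([0,1];\mathbb C)$ as a real Hilbert space and let $w=(3,0)$. The curve $\varphi(t)=(1,\,s\mapsto e^{its})$ satisfies $\|\varphi\|^2=2$, $\|\varphi'\|\le1$ and $\|\varphi''\|\le1$. For some $c_0>0$ and all $t\neq t'$,
$$\|\varphi(t)-\varphi(t')\|^2=2-2\frac{\sin(t-t')}{t-t'}\ge c_0^2\min\{1,|t-t'|^2\}. \tag{4.4}$$
Set
$$\rho_n=\frac1{n+100},\qquad\theta_n=\frac1{\log(n+100)}<\frac14,\qquad\alpha_n=\frac{\rho_n\theta_n}{1+\rho_n\theta_n}.$$
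These parameters satisfy (1.2), (i) and (ii). Define
$$t_n=\sum_{j<n}\alpha_j,\qquad z_n=\varphi(t_n),\qquad q_n=\frac{z_{n+1}-z_n}{\alpha_n},\qquad d_n=w-z_n-q_n.$$
By (4.4) and $t_n\to\infty$, the $z_n$ are distinct and $K=\{z_n:n\ge0\}$ is closed.

Both components of $d_n$ have norm at most $2$. Also $\langle q_n,z_n\rangle\le0$, because $\|z_{n+1}\|=\|z_n\|$. Thus $\|d_n\|^2\le8$ and $\langle d_n,z_n\rangle\ge1$, which gives
$$\|z_n-\theta_nd_n\|^2\le2-2\theta_n+8\theta_n^2<\|z_n\|^2. \tag{4.5}$$

Since $q_n$ is the mean of $\varphi'$ on $[t_n,t_{n+1}]$ and $\alpha_n$ decreases, $\|d_{n+1}-d_n\|\le3\alpha_n$. Also $0\le\theta_n-\theta_{n+1}\le\rho_n\theta_n^2\le\alpha_n$. Hence $\|\theta_{n+1}d_{n+1}-\theta_nd_n\|\le4\alpha_n$. Together with $\|\theta_nd_n\|<1$, this yields
$$\|\theta_nd_n-\theta_md_m\|\le4\min\{1,|t_n-t_m|\}\le(4/c_0)\|z_n-z_m\|.$$

The Kirszbraun–Valentine theorem [13] states that a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. So there is a Lipschitz $S_0:H_1\to H_1$ with $S_0z_n=z_n-\theta_nd_n$. Let $Sx$ be the projection of $S_0x$ onto the closed ball with centre $0$ and radius $\max\{0,\|x\|-\operatorname{dist}(x,K)\}$.

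This projection is $1$-Lipschitz in both the point and the radius, so $S$ is Lipschitz. By (4.5), $S=S_0$ on $K$. We have $S0=0$ and $\|Sx\|<\|x\|$ for $x\ne0$, by (4.5) on $K$ and by the choice of radius elsewhere. Thus $S$ is $0$-demicontractive and $\Omega=\{0\}$.

Start (4.1) at $x_0=z_0$. Since $(1-\alpha_n)\rho_n\theta_n=\alpha_n$, the equality $x_n=z_n$ implies
$$x_{n+1}=z_n+\alpha_n(w-z_n-d_n)=z_{n+1}.$$
Every iterate has first coordinate $1$, so $\{x_n\}$ does not converge to a solution, even weakly.

### 4.1 The exact condition for vanishing step sizes

In the setting of [8], where $S,T$ are Lipschitz and $\rho_n\to0$, inequality (3.6) also shows that Example 4.1 is the worst case. Note that any positive sequence $\{\rho_n\}$ arises in (3.1) from a suitable choice of $\{\sigma_n\}$.

**Theorem 4.3.** Let $\alpha_n,\rho_n\in(0,1)$ with $\rho_n\to0$, and define $\xi_n$ by (4.2). The following are equivalent:

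(a) iteration (1.1) converges strongly to $u^*$ for every $x_0$ and all data satisfying (A1)–(A5) with $S,T$ Lipschitz;

(b) condition (4.3) holds.

*Proof.* Example 4.1 shows that (a) implies (b). Assume (b). Then $\alpha_n\le\xi_{n+1}\to0$, and $\sigma_n\to0$ by (3.7). So Step 1 of Theorem 3.4 applies, and we keep its notation. Put $E_n=\rho_nR_n+\alpha_n(1+a_n)$.

The function $\sqrt R$ is Lipschitz and vanishes at $u^*$. Hence $R_n=O(a_n)$ and
$$\big|\sqrt{R_{n+1}}-\sqrt{R_n}\big|=O(\|x_{n+1}-x_n\|)=O\big(\rho_n\sqrt{R_n}+\alpha_n\sqrt{1+a_n}\big).$$
It follows that $R_{n+1}-R_n=O(E_n)$. By (4.2), $\alpha_n=\xi_{n+1}-\xi_n+o(\alpha_n+\rho_n)$. Therefore
$$\alpha_nR_n=\xi_{n+1}R_{n+1}-\xi_nR_n+o(E_n).$$
Set $\tilde a_n=a_n-M\xi_nR_n$. For large $n$ we have $a_n/2\le\tilde a_n\le a_n$, and (3.6) becomes
$$\begin{aligned}
\tilde a_{n+1}&\le\tilde a_n-2\delta\alpha_na_n+2\varepsilon\alpha_n(1+a_n)-c\rho_nR_n+o(E_n)\\
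&\le\tilde a_n-(2\delta-3\varepsilon)\alpha_na_n+3\varepsilon\alpha_n\\
&\le(1-\delta\alpha_n)\tilde a_n+3\varepsilon\alpha_n.
\end{aligned}$$
Iterating as in Step 2 gives $\limsup a_n\le6\varepsilon/\delta$. Since $\varepsilon$ is arbitrarily small, $a_n\to0$. □

## 5 Conclusions

Once the hypotheses used in its proof are stated, the convergence theorem of [8] follows from the penalty inequality (3.4), two expansions of a square and a linear recursion. The same argument covers constant $\sigma_n\in(0,\kappa)$ and vanishing step sizes with $\alpha_n/\rho_n\to0$, and it needs no continuity of $S$ or $T$. The examples show that none of demiclosedness, $\sum\alpha_n=\infty$ and $\alpha_n/\rho_n\to0$ can simply be omitted.
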